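\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,framed}

\newcommand{\power}{\mathcal{P}}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Mix}{\mathbf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}[1]{\overline{#1}}
\newcommand{\lin}[1]{[\![\,#1\,]\!]}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Coalitional Power with Mixed Strategies]{The Logic of Coalitional Power\\ in Finite Games with Mixed Strategies}
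\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a finite game form, a coalition whose members randomize independently can secure a max-min expected value for every real function of the outcome. We determine the laws that these values obey. For a finite outcome set, a real-valued effectivity function is a uniform limit of mixed effectivity functions of finite stochastic game forms if and only if it satisfies linear versions of the playability conditions and one further family of inequalities, which follows from the existence of Nash equilibria. Without that family, the conditions describe pure strategies in the same sense. Limits cannot be avoided in general, but for finite zero-sum games we characterize exactly the characteristic functions of coalitions that cannot correlate. We then give a finitary calculus over infinite-valued {\L}ukasiewicz logic whose theorems are the formulas valid, under independent mixing, in all frames of finite stochastic game forms. This logic is decidable and has the finite model property.
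\end{abstract}
\maketitle

\section{Introduction}
What can groups of agents bring about, and how does the power of one group constrain the power of the others? Game theory and logic answer this question by representation theorems, which list the conditions under which a distribution of power comes from a game. The first such theorem, due to von Neumann and Morgenstern \cite[\S 26]{vNM}, describes the characteristic functions of zero-sum games. For the effectivity functions of game forms \cite{MoulinPeleg}, the corresponding results include those of Peleg \cite{Peleg}, Pauly \cite{Pauly} and Goranko et al.\ \cite{Goranko}; see \cite{ChenJu} for recent variants. They underlie Pauly's Coalition Logic.

Kroupa and Teheux \cite{KT} made this theory quantitative. They measure the effectivity of a coalition for a function of the outcome by a max-min value, and they axiomatize the result over finite-valued {\L}ukasiewicz logics. Their strategies are pure and their outcomes are deterministic. Consequently, as they show in \cite[Section 4]{KT}, all the degrees are determined by the Boolean effectivity function. The most familiar source of degrees in game theory is left out: a player of matching pennies cannot force a win, but can win with probability $\frac12$.

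In this paper we take the max-min value over mixed strategies, chosen independently by the players. A coalition then no longer behaves like a single player, and the minimax theorem fails. What a coalition secures by committing first (its $\alpha$-value) may be much less than what it secures by replying (its $\beta$-value); the terms follow Aumann \cite{Aumann}. Mixing also creates new laws. Every player gets at least his $\beta$-value in a Nash equilibrium, so the $\beta$-values of distinct single players can be attained together. This is false for pure strategies. Our main finding is that, for finite stochastic game forms and up to approximation, \emph{this consequence of Nash's theorem is the only law that mixing adds}.

We proceed as follows. Section \ref{sec:forms} introduces mixed effectivity functions. In Section \ref{sec:real} we determine which finite systems of lower bounds on $\alpha$- and $\beta$-values can be met to arbitrary precision (Theorem \ref{thm:real}). The key ingredient is a game whose outcome is a product of matrices. In reply to the others, every single player can make its expectation exactly $0$, while a designated pair can make it exactly $1$. Section \ref{sec:play} contains the representation theorem (Theorem \ref{thm:rep}) and an exact counterpart of the theorem of von Neumann and Morgenstern for coalitions that cannot correlate (Theorem \ref{thm:vnm}). In Section \ref{sec:logic} we interpret the language of \cite{KT} in $[0,1]$ and prove completeness and decidability (Theorem \ref{thm:comp}). The restriction to finite chains in \cite{KT} was motivated by the difficulty of obtaining completeness over $[0,1]$; our calculus needs no infinitary rule. Theorem \ref{thm:pure} makes the comparison with pure strategies precise.

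The closest earlier results are the following. Akian, Gaubert and Hochart \cite{AGH} represent monotone, additively and positively homogeneous functions by two-player zero-sum games, which is essentially the two-player case of our problem. Max-min values of independently randomizing teams were studied by von Stengel and Koller \cite{vSK}. Schulman and Vazirani \cite{SV} showed that the gap between the two values of a team can approach the whole payoff range; our matrix game is an exact form of this phenomenon. Peleg and Peters \cite{PelegPeters} add lotteries to a Boolean effectivity function in order to obtain a Nash consistent representation. On the logical side, Naumov and Ros \cite{NaumovRos} axiomatize pure strategies in stochastic games with failure states. Probabilistic alternating-time logics appear in \cite{ChenLu,Zhang}, the latter with a satisfiability procedure. Brice et al.\ \cite{Brice} point out that the proofs in this line of work implicitly give coalitions shared randomness, and they study model checking without it. We know of no earlier representation or completeness theorem for the max-min values of three or more independently randomizing players.

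\section{Game forms and mixed effectivity functions}\label{sec:forms}
Throughout, $N$ is a finite set of at least two players. A \emph{coalition} is a set $C\in\power N$, and $\co C=N\setminus C$. We write $\Delta(X)$ for the simplex of probability distributions on a finite set $X$. All convex sets lie in finite-dimensional real vector spaces, and all game forms are finite.

\begin{definition}
A \emph{game form over} a convex set $K$ is a tuple $G=(N,\{A_i\mid i\in N\},K,o)$, where each $A_i$ is a nonempty finite set of \emph{strategies} and $o\colon\prod_{i\in N}A_i\to K$. A \emph{mixed profile} of $C$ is an element $\sigma_C$ of $\prod_{i\in C}\Delta(A_i)$. A mixed profile $\sigma$ of $N$ has the outcome
\[
o(\sigma)=\sum_a\Big(\prod_{i\in N}\sigma_i(a_i)\Big)o(a)\in K.
\]
A \emph{stochastic game form on} a finite set $S$ is a game form over $\Delta(S)$. It is \emph{deterministic} if every $o(a)$ is a point mass.
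\end{definition}

\begin{definition}
For a game form $G$ over $K$, a coalition $C$ and an affine function $f$, the \emph{$\alpha$-value} and the \emph{$\beta$-value} are
\[
E_G(C,f)=\max_{\sigma_C}\min_{\sigma_{\co C}}f(o(\sigma_C\sigma_{\co C})),\qquad
E^*_G(C,f)=\min_{\sigma_{\co C}}\max_{\sigma_C}f(o(\sigma_C\sigma_{\co C})),
\]
where $\sigma_C$ and $\sigma_{\co C}$ range over mixed profiles. We call $E_G$ the \emph{mixed effectivity function} of $G$.
\end{definition}

Note that $E_G^*(C,f)=-E_G(\co C,-f)$. Thus an upper bound on an $\alpha$-value is a lower bound on a $\beta$-value of the complement, and it is enough to study lower bounds of the two types.

\begin{definition}\label{def:demand}
A \emph{demand} $d$ consists of a type $\alpha$ or $\beta$, a nonempty coalition $C_d$, an affine function $f_d$ and a threshold $t_d\in\R$. A game form $G$ \emph{meets} an $\alpha$-demand $d$ if $E_G(C_d,f_d)\geq t_d$, and a $\beta$-demand $d$ if $E^*_G(C_d,f_d)\geq t_d$. A point $x$ \emph{satisfies} $d$ if $f_d(x)\geq t_d$. A set $\T$ of demands is
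\begin{enumerate}
\item \emph{solvable in $K$} if some point of $K$ satisfies all its members;
\item \emph{disjoint} if distinct members of $\T$ have disjoint coalitions;
\item \emph{compatible} if it is disjoint and either it has at most one $\beta$-demand, or the coalitions of all its $\beta$-demands are singletons.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:nec}
If $G$ meets every member of a compatible set $\T$, then there is a mixed profile $\sigma$ such that $o(\sigma)$ satisfies every member of $\T$.
\end{lemma}
\begin{proof}
Let the coalition of each $\alpha$-demand play a max-min profile. These demands are then satisfied whatever the others do. Fix arbitrary strategies for the players who belong to no coalition of $\T$. If there is exactly one $\beta$-demand, let its coalition play a best reply. If there are several, the remaining players face a finite game in which the member of $C_d$ has the payoff $f_d\circ o$. Let them play a Nash equilibrium, which exists by \cite{Nash}. In both cases the coalition of each $\beta$-demand plays a best reply to a mixed profile of its complement, so it gets at least its $\beta$-value.
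\end{proof}

\section{Construction of game forms}\label{sec:real}
We are going to prove a converse of Lemma \ref{lem:nec}. The difficulty lies in disjoint sets of $\beta$-demands that are not compatible. These may contradict one another, and yet each of them must be met.

\begin{definition}
A coalition $C$ \emph{steers} $G$ to a point $x$ if for every mixed profile $\sigma_{\co C}$ there is a mixed profile $\sigma_C$ with $o(\sigma_C\sigma_{\co C})=x$.
\end{definition}
If $C$ steers $G$ to $x$, then so does every coalition containing $C$.

\begin{lemma}\label{lem:matrix}
Let $i\neq j$ be players and let $\eps>0$. There is a game form over $[-\eps,1+\eps]$ which every single player steers to $0$ and which $\{i,j\}$ steers to $1$.
\end{lemma}
\begin{proof}
Label the other players by $h=1,\dots,m$, where $m\geq0$. Choose $\delta\in(0,\frac12)$ with $3\delta/(1-2\delta)\leq\eps$, and positive integers $r\geq 2^m/\delta$ and $M\geq mr/\delta$. Consider the polytope
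\[
Y=\{y\in\R^M\mid \|y\|_1\leq1,\ \|y\|_\infty\leq 1/r\}.
\]
Player $i$ chooses a vector $u$ and player $j$ a vector $v$ from $\{0,e_1,\dots,e_M\}$, where the $e_k$ are the unit vectors. Player $h$ chooses a matrix
\[
R_h=P_h-y_h\eta_h^{\top},
\]
where $P_h$ is a diagonal $0/1$ matrix with at most $r$ zeros on the diagonal, $y_h$ is a vertex of $Y$, and $\eta_h\in\{-1,1\}^M$. The outcome is
\begin{equation}\label{eq:matrix}
\frac{v^{\top}R_1\cdots R_m\,u}{1-2\delta},
\end{equation}
where an empty product is the identity matrix.

We first bound the outcomes. We have $\|R_hz\|_1\leq2\|z\|_1$ for every $z$, and
\[
P_1\cdots P_m-R_1\cdots R_m=\sum_{h=1}^m\big(P_1\cdots P_{h-1}y_h\big)\big(\eta_h^{\top}R_{h+1}\cdots R_m\big).
\]
The entries of the $h$-th summand have absolute value at most $2^{m-h}/r$. Hence each entry of $R_1\cdots R_m$ is within $\delta$ of the corresponding entry of $P_1\cdots P_m$, and so lies in $[-\delta,1+\delta]$. By the choice of $\delta$, the outcome lies in $[-\eps,1+\eps]$. Moreover,
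\begin{equation}\label{eq:trace}
\operatorname{tr}(R_1\cdots R_m)\geq M-mr-M\delta\geq M(1-2\delta).
\end{equation}

By independence, the outcome of a mixed profile is obtained by substituting the expectations $\bar u,\bar v,\bar R_h$ in \eqref{eq:matrix}. Each of $i$ and $j$ steers to $0$ by choosing the zero vector. For player $h$, put $z=\bar R_{h+1}\cdots\bar R_m\bar u$. It suffices for him to achieve $\bar R_hz=0$, so assume $z\neq0$. At most $r$ coordinates satisfy $|z_k|>\|z\|_1/r$. Let $P$ be the diagonal $0/1$ matrix that erases exactly these coordinates, and choose $\eta\in\{-1,1\}^M$ with $\eta^{\top}z=\|z\|_1$. Then $y=Pz/\|z\|_1$ belongs to $Y$. Player $h$ chooses $P$ and $\eta$, together with a random vertex of $Y$ with expectation $y$. This gives $\bar R_hz=Pz-y\|z\|_1=0$.

Finally, fix a mixed profile of the players $1,\dots,m$. Taking expectations in \eqref{eq:trace}, we find $k$ such that the entry $c$ of $\bar R_1\cdots\bar R_m$ at position $(k,k)$ is at least $1-2\delta$. Let $i$ play $e_k$, and let $j$ play $e_k$ with probability $(1-2\delta)/c$ and $0$ otherwise. The outcome is $1$.
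\end{proof}

We combine game forms by playing them in two stages. Suppose we are given nonempty finite sets $A_i$ and, for each $a\in\prod_iA_i$, a game form $G_a$ over $K$ with outcome function $o_a$. In the \emph{composite} game form, a strategy of player $i$ consists of a first move in $A_i$ and a strategy in every $G_a$. The first moves select a profile $a$, and the outcome is computed in $G_a$.

A mixed strategy $\sigma_i$ in the composite determines the law $p_i$ of the first move. It also determines the conditional law $\sigma_i^a$ of the strategy in $G_a$ given the first move $a_i$, which we choose arbitrarily if $p_i(a_i)=0$. Since the players are independent,
\begin{equation}\label{eq:kuhn}
o(\sigma)=\sum_a\Big(\prod_{i\in N}p_i(a_i)\Big)\,o_a(\sigma^a).
\end{equation}
Conversely, a player can implement any $p_i$ and $(\sigma_i^a)_a$ in \eqref{eq:kuhn} by drawing all the components independently. A coalition can therefore reply separately in the first stage and in each $G_a$. This is an elementary case of Kuhn's theorem \cite{Kuhn}.

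Recall that a convex set is \emph{relatively open} if it is open in its affine hull. Points and affine subspaces are examples.

\begin{lemma}\label{lem:steer}
Let $U$ be a relatively open convex set, let $x_0,\dots,x_m\in U$, and let $B_1,\dots,B_m$ be coalitions with at least two members each. There is a game form over $U$ which every single player steers to $x_0$ and which $B_h$ steers to $x_h$ for $h=1,\dots,m$.
\end{lemma}
\begin{proof}
We use induction on $m$. For $m=0$ take the constant outcome $x_0$. For $m>0$, let $G'$, with outcome function $o'$, be the game form obtained for $B_1,\dots,B_{m-1}$. Since $G'$ is finite and $U$ is relatively open and convex, there is $\eps>0$ such that $(1-\lambda)o'(b)+\lambda x_m\in U$ for all pure profiles $b$ and all $\lambda\in[-\eps,1+\eps]$.

Apply Lemma \ref{lem:matrix} to $\eps$ and two members of $B_m$, and let $W$ be the resulting game form, with outcome function $w$. Form the composite whose first moves are the strategies of $W$, and in which $G_a$ is $G'$ with the outcome function $(1-w(a))o'+w(a)x_m$. This is a game form over $U$. By \eqref{eq:kuhn}, a coalition that steers $W$ to $\lambda$ and $G'$ to $x$ steers the composite to $(1-\lambda)x+\lambda x_m$. We take $(\lambda,x)=(0,x_0)$ for a single player, $(0,x_h)$ for $B_h$ with $h<m$, and $(1,x_0)$ for $B_m$.
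\end{proof}

In the next proof, coalitions form by unanimous announcement, as in \cite{vNM,Pauly}. Lemma \ref{lem:steer} takes the place of the game by which Pauly selects the player who decides the outcome.

\begin{proposition}\label{prop:exact}
Let $K$ be convex and let $\D$ be a finite set of demands. Assume that for every disjoint $\T\subseteq\D$ there is a relatively open convex set $U_\T\subseteq K$ such that
\begin{enumerate}
\item every point of $U_\T$ satisfies the $\alpha$-demands of $\T$, and
\item every compatible subset of $\T$ is solvable in $U_\T$.
\end{enumerate}
Then some game form over $K$ meets every member of $\D$.
\end{proposition}
\begin{proof}
We build a composite. As a first move, each player passes or names a demand in $\D$ whose coalition contains him. For a profile $a$ of first moves, let $\T(a)$ be the set of demands $d$ named by all the members of $C_d$. This set is disjoint. By (2), there is $x_0\in U_{\T(a)}$ satisfying all the $\beta$-demands of single players in $\T(a)$. Let $d_1,\dots,d_m$ be the other $\beta$-demands in $\T(a)$. Again by (2), there is $x_h\in U_{\T(a)}$ satisfying $d_h$. Let $G_a$ be the game form over $U_{\T(a)}$ given by Lemma \ref{lem:steer} for these points and the coalitions $B_h=C_{d_h}$.

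Let $d\in\D$, and let all the members of $C_d$ name $d$. Then $d\in\T(a)$ for every $a$ of positive probability. If $d$ has type $\alpha$, then every outcome of such a $G_a$ satisfies $d$ by (1). If $d$ has type $\beta$, then, given any mixed profile of the other players, $C_d$ can steer each such $G_a$ to a point satisfying $d$. In both cases the average \eqref{eq:kuhn} satisfies $d$.
\end{proof}

\begin{theorem}\label{thm:real}
Let $K$ be a nonempty compact convex set and let $\D$ be a finite set of demands. The following assertions are equivalent:
\begin{enumerate}
\item Every compatible subset of $\D$ is solvable in $K$.
\item For every $\eps>0$, some game form over $K$ meets all the demands of $\D$ with their thresholds lowered by $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:nec} and compactness show that (2) implies (1). Assume (1), and let $\T\subseteq\D$ be disjoint. The set $X$ of points of $K$ satisfying the $\alpha$-demands of $\T$ is convex, and it is nonempty by (1). Let $U_\T$ be its relative interior, which is dense in $X$. A compatible subset of $\T$ stays compatible when all the $\alpha$-demands of $\T$ are added, so it is solvable in $X$. After its thresholds are lowered by $\eps$, it is solvable in $U_\T$. Thus Proposition \ref{prop:exact} applies to the lowered demands.
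\end{proof}

We identify $f\in\R^S$ with the linear function $x\mapsto\sum_sf(s)x(s)$, and we put $\|f\|=\max_s|f(s)|$. Chance can be removed by a jointly controlled lottery \cite{AumannMaschler}.

\begin{lemma}\label{lem:det}
Let $G$ be a stochastic game form on $S$ whose outcomes are supported in $Z\subseteq S$, and let $\eps>0$. There is a deterministic game form $G'$ with range $Z$ such that $|E_{G'}(C,f)-E_G(C,f)|\leq\eps\|f\|$ for all $f\in\R^S$ and all $C\neq\emptyset,N$.
\end{lemma}
\begin{proof}
Moving each $o(a)$ by at most $\eps$ in the $\ell^1$-norm changes $E_G(C,f)$ by at most $\eps\|f\|$. After such a change, there is an integer $q$ such that each $o(a)$ is the image of the uniform distribution under a surjection $\pi_a\colon\mathbb Z_q\to Z$. In $G'$, player $i$ chooses $(a_i,z_i)\in A_i\times\mathbb Z_q$, and the outcome is $\pi_a(\sum_iz_i)$. If at least one player draws $z_i$ uniformly and independently of $a_i$, then the outcome of a mixed profile in $G'$ equals the outcome of its marginals in the modified $G$. Both $C$ and $\co C$ contain a player who can do so. Hence the two max-min values coincide.
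\end{proof}

\section{Playability of real-valued effectivity functions}\label{sec:play}
Let $S$ be a nonempty finite set. A \emph{real-valued effectivity function} is a map $E\colon\power N\times\R^S\to\R$. We put $E^*(C,f)=-E(\co C,-f)$.

\begin{definition}\label{def:play}
We say that $E$
\begin{enumerate}
\item is \emph{positively homogeneous} if $E(C,\lambda f)=\lambda E(C,f)$ for all $\lambda\geq0$;
\item is \emph{superadditive} if $E(C,f)+E(C',g)\leq E(C\cup C',f+g)$ whenever $C\cap C'=\emptyset$;
\item has the \emph{liveness property} if $E(\emptyset,f)\geq\min_sf(s)$;
\item is \emph{$N$-maximal} if $E(N,f)=-E(\emptyset,-f)$;
\item has the \emph{Nash property} if, for every $D\subseteq N$,
\begin{equation}\label{eq:nash}
E(\co D,g)+\sum_{i\in D}E^*(\{i\},f_i)\leq E\Big(N,\,g+\sum_{i\in D}f_i\Big);
\end{equation}
\item is \emph{principal} if there is a nonempty $Z\subseteq S$ such that $E(\emptyset,f)=\min_{s\in Z}f(s)$.
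\end{enumerate}
Here $C,C'$ range over $\power N$ and $f,g,f_i$ over $\R^S$. We call $E$ \emph{playable} if it satisfies (1)--(4), and \emph{Nash playable} if it satisfies (1)--(5).
\end{definition}

\begin{lemma}\label{lem:play}
Let $E$ be playable. Then the following assertions hold.
\begin{enumerate}
\item $|E(C,f)-E(C,g)|\leq\|f-g\|$.
\item $E(\co D,g)+E^*(D,f)\leq E(N,f+g)$ for every coalition $D$.
\item There is a nonempty compact convex set $K\subseteq\Delta(S)$ such that $E(\emptyset,f)=\min_Kf$ and $E(N,f)=\max_Kf$ for all $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $E(C,f)\geq E(C,g)+E(\emptyset,f-g)\geq E(C,g)-\|f-g\|$, which gives (1). By $N$-maximality, (2) is a rearrangement of $E(\co D,g)+E(\emptyset,-f-g)\leq E(\co D,-f)$.

The function $E(\emptyset,-)$ is finite, concave and positively homogeneous. Hence $E(\emptyset,f)=\min_Kf$ for a unique nonempty compact convex set $K\subseteq\R^S$; see \cite[\S13]{Rock}. By liveness, each $x\in K$ satisfies $f(x)\geq\min_sf(s)$ for all $f$, so $x\in\Delta(S)$. The formula for $E(N,f)$ follows from $N$-maximality.
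\end{proof}

By a \emph{uniform limit} we mean a limit that is uniform on $\power N\times[-1,1]^S$.

\begin{theorem}[Representation]\label{thm:rep}
Let $S$ be finite. A real-valued effectivity function $E$ is a uniform limit of mixed effectivity functions of stochastic game forms on $S$ if and only if it is Nash playable. It is a uniform limit of mixed effectivity functions of deterministic game forms on $S$ if and only if it is Nash playable and principal.
\end{theorem}
\begin{proof}
Every $E_G$ clearly satisfies (1), (3) and (4) of Definition \ref{def:play}. It is superadditive because disjoint coalitions can play their max-min profiles simultaneously. By Lemma \ref{lem:nec}, there is an outcome $x=o(\sigma)$ with $f_i(x)\geq E_G^*(\{i\},f_i)$ for $i\in D$ and $g(x)\geq E_G(\co D,g)$; the last inequality is automatic if $\co D=\emptyset$. Summing these inequalities gives \eqref{eq:nash}. If $G$ is deterministic, then $E_G$ is principal, with $Z$ the range of $G$. All these properties pass to limits; for the last one, note that there are only finitely many sets $Z$.

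Conversely, let $E$ be Nash playable, let $K$ be as in Lemma \ref{lem:play}, and let $\eps>0$. Choose a finite $\eps$-net $F$ of $[-1,1]^S$ with $F=-F$. For every $C\neq\emptyset$ and $f\in F$, let $\D$ contain the $\alpha$-demand of $C$ for $f$ with threshold $E(C,f)$ and the $\beta$-demand of $C$ for $f$ with threshold $E^*(C,f)$.

Let $\T\subseteq\D$ be nonempty and compatible. We claim that for all $\lambda_d\geq0$,
\begin{equation}\label{eq:claim}
\sum_{d\in\T}\lambda_dt_d\leq E\Big(N,\sum_{d\in\T}\lambda_df_d\Big).
\end{equation}
Let $D$ be the union of the coalitions of the $\beta$-demands in $\T$, and let $g$ be the sum of $\lambda_df_d$ over the $\alpha$-demands. The set $R$ of players in no coalition of $\T$ satisfies $E(R,0)=0$. So, by positive homogeneity and superadditivity, the $\alpha$-demands contribute at most $E(\co D,g)$ to the left side of \eqref{eq:claim}. This proves the claim if there is no $\beta$-demand. If there is exactly one, apply Lemma \ref{lem:play}(2). If there are several, their coalitions are singletons and \eqref{eq:nash} applies.

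The minimax theorem and \eqref{eq:claim} give
\[
\max_{x\in K}\min_{d\in\T}\big(f_d(x)-t_d\big)=\min_{\lambda\in\Delta(\T)}\max_{x\in K}\sum_{d\in\T}\lambda_d\big(f_d(x)-t_d\big)\geq0.
\]
Thus $\T$ is solvable in $K$. By Theorem \ref{thm:real}, there is a game form $G$ over $K$ with
\[
E_G(C,f)\geq E(C,f)-\eps\quad\text{and}\quad E_G^*(C,f)\geq E^*(C,f)-\eps
\]
for all $C\neq\emptyset$ and $f\in F$. Both inequalities also hold for $C=\emptyset$, since the outcomes lie in $K$ and $E(\emptyset,f)=E^*(\emptyset,f)=\min_Kf$. The second inequality, applied to $\co C$ and $-f$, says that $E_G(C,f)\leq E(C,f)+\eps$. By Lemma \ref{lem:play}(1), applied to $E$ and $E_G$, we get $|E_G-E|\leq3\eps$ on $\power N\times[-1,1]^S$.

If $E$ is principal, then $K=\Delta(Z)$. The game form $G'$ of Lemma \ref{lem:det} then approximates $E$ within $4\eps$ for $C\neq\emptyset,N$, and it agrees with $E$ for $C=\emptyset,N$.
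\end{proof}

For a playable function with $N=\{1,2\}$, the Nash property is equivalent to the minimax identity $E(\{1\},f)=-E(\{2\},-f)$. With more players it does not reduce to its instances for pairs.

\begin{example}
Let $n=|N|\geq3$ and $S=N$, so that the players elect one of themselves. For $\theta\in[0,1]$ put
\[
E(N,f)=\max f,\qquad E(N\setminus\{i\},f)=\theta f(i)+(1-\theta)\max f,
\]
and $E(C,f)=\min f$ if $|C|\leq n-2$. Of two disjoint coalitions, one has at most $n-2$ members, and $E(C,f)+\min g\leq E(C,f+g)\leq E(C\cup C',f+g)$. Hence $E$ is playable. We have $E^*(\{i\},f)=\theta f(i)+(1-\theta)\min f$, so each player can get himself elected with probability $\theta$ by replying to the others.

For $|D|\leq1$, inequality \eqref{eq:nash} follows from playability. For $|D|\geq2$, normalize $\min g=\min f_i=0$. The left side of \eqref{eq:nash} becomes $\theta\sum_{i\in D}f_i(i)$, and the right side is at least $\max_{i\in D}f_i(i)$. So \eqref{eq:nash} holds if $\theta|D|\leq1$. Taking $g=0$ and $f_i$ the indicator of $i$ shows that this condition is also necessary. Thus $E$ is Nash playable exactly when $\theta\leq1/n$. For $\theta=1/(n-1)$, only the instance $D=N$ fails.
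\end{example}

\begin{remark}\label{rem:limit}
Limits cannot be avoided in Theorem \ref{thm:rep}, even if only two values are to be matched. Let $N=\{1,2,3\}$, $C=\{1,2\}$ and $S=\{0,1\}$, and let $f$ be the indicator of $1$. The $\beta$-demands $f\geq1$ of $C$ and $-f\geq0$ of player $3$ are each solvable, and together they are not compatible. Theorem \ref{thm:real} gives game forms with $E_G^*(C,f)\to1$ and $E_G(C,f)\to0$. By the Arzel\`a--Ascoli theorem, some Nash playable $E$ has $E^*(C,f)=1$ and $E(C,f)=0$. No game form has these values. Indeed, if $E_G^*(C,f)=1$, then a pure best reply to the uniform strategy of player $3$ yields $f=1$ against all his strategies, so $E_G(C,f)=1$.
\end{remark}

In the setting of von Neumann and Morgenstern no limit is needed. Write $x(C)=\sum_{i\in C}x_i$ and $V=\{x\in\R^N\mid x(N)=0\}$. A \emph{finite zero-sum game} is a game form $G$ over $V$. Its \emph{uncorrelated characteristic function} is $v_G(C)=E_G(C,x\mapsto x(C))$. When coalitions may correlate, the characteristic functions are the superadditive functions with $v(\emptyset)=0$ and $v(\co C)=-v(C)$ \cite[\S26]{vNM}. The next theorem identifies what replaces the last identity.

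\begin{theorem}\label{thm:vnm}
A function $v\colon\power N\to\R$ is the uncorrelated characteristic function of a finite zero-sum game if and only if
\begin{enumerate}
\item $v(\emptyset)=v(N)=0$,
\item $v(C)+v(C')\leq v(C\cup C')$ whenever $C\cap C'=\emptyset$, and
\item $v(\co D)\leq\sum_{i\in D}v(N\setminus\{i\})$ for every $D\subseteq N$.
\end{enumerate}
\end{theorem}
\begin{proof}
The $\beta$-value of $C$ for $x(C)$ is $-v_G(\co C)$. Conditions (1) and (2) are clear for $v_G$. Lemma \ref{lem:nec} gives $x\in V$ with $x(\co D)\geq v_G(\co D)$ and $x_i\geq-v_G(N\setminus\{i\})$ for $i\in D$. Summing these inequalities gives (3).

Conversely, assume (1)--(3). For each $C\neq\emptyset,N$, let $\D$ contain the $\alpha$-demand $x(C)\geq v(C)$ and the $\beta$-demand $x(C)\geq-v(\co C)$ of the coalition $C$. A game form over $V$ meeting $\D$ has $v_G=v$, so it suffices to check the hypothesis of Proposition \ref{prop:exact}.

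If the coalitions of a disjoint subset of $\D$ do not cover $N$, then some point of $V$ satisfies all its demands with equality, because an uncovered player can absorb the balance. If the coalitions of a compatible subset cover $N$, let $D$ be the union of those of type $\beta$. The $\alpha$-thresholds add up to at most $v(\co D)$ by (1) and (2). The $\beta$-thresholds add up to at most $-v(\co D)$: by (1) if there are none, by definition if there is one, and by (3) if there are several. The total is at most $0$, so this subset is also solvable in $V$.

Now let $\T\subseteq\D$ be disjoint. If $\T$ is compatible, let $U_\T$ consist of one solution. Otherwise, let $U_\T$ be the affine subspace of $V$ on which the $\alpha$-demands of $\T$ hold with equality. In this case every compatible subset of $\T$ omits some $\beta$-demand of $\T$. Even with all the $\alpha$-demands of $\T$ added, its coalitions do not cover $N$, so it is solvable in $U_\T$.
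\end{proof}

\section{$[0,1]$-valued modal language and semantics for mixed strategies}\label{sec:logic}
\subsection{Stochastic game frames}
We use the language of \cite{KT}. Formulas are generated from a countably infinite set $\Prop$ of variables by
\[
\phi::=1\mid p\mid\phi\to\phi\mid\neg\phi\mid[C]\phi\qquad(p\in\Prop,\ C\in\power N).
\]
We abbreviate $\neg[\co C]\neg\phi$ by $\langle C\rangle\phi$. The facts that we need about {\L}ukasiewicz logic are collected in Appendix \ref{app}. In particular, for integers $a_j,b$ there is a propositional combination $\lin{\sum_ja_j\phi_j\leq b}$ of the formulas $\phi_j$ that has value $1$ exactly when their values satisfy the displayed inequality.

\begin{definition}
A \emph{frame} is a nonempty set $S$ together with, for each $s\in S$, a stochastic game form $G_s$ on a finite subset of $S$. A \emph{model} is a frame with a map $\Val\colon S\times\Prop\to[0,1]$. We extend $\Val$ to all formulas by the {\L}ukasiewicz operations and by
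\begin{equation}\label{eq:sem}
\Val(s,[C]\phi)=E_{G_s}\big(C,\Val(-,\phi)\big).
\end{equation}
A formula is \emph{true} in a model if it has value $1$ at every state. A model is \emph{finite} if $S$ is finite, and \emph{deterministic} if every $G_s$ is deterministic.
\end{definition}
It follows that $\Val(s,\langle C\rangle\phi)=E^*_{G_s}(C,\Val(-,\phi))$.

\subsection{The logic of mixed strategies}
The use of linear inequalities in probabilistic logic goes back at least to \cite{FHM}. The format of the rules below, and the induction on modal depth that follows, are modeled on the one-step method of coalgebraic modal logic \cite{SP}.

\begin{definition}\label{def:logic}
The logic $\Mix$ is the smallest set of formulas that contains all instances of the axioms of infinite-valued {\L}ukasiewicz logic and of
\begin{equation}\label{eq:ax}
\langle\emptyset\rangle\phi\leftrightarrow[\emptyset]\phi,
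\end{equation}
and that is closed under Modus Ponens, Monotonicity (from $\phi\to\psi$ infer $[C]\phi\to[C]\psi$) and the following two rule schemes.
\begin{framed}
\noindent\textbf{The linear rules of $\Mix$}
\[
\frac{\lin{\sum_{j=1}^ka_j\phi_j+\sum_{l=1}^mc_l\psi_l\leq b}}{\lin{\sum_{j=1}^ka_j[C_j]\phi_j+\sum_{l=1}^mc_l\langle B_l\rangle\psi_l\leq b}}
\]
Here $k,m,a_j,c_l$ are nonnegative integers and $b$ is an integer. The coalitions $C_1,\dots,C_k,B_1,\dots,B_m$ are pairwise disjoint, and the $B_l$ are nonempty. The side conditions are:

\smallskip
\noindent\emph{Superadditivity rule:} $m\leq1$.

\noindent\emph{Nash rule:} every $B_l$ is a singleton.
\end{framed}
\noindent We write $\vdash\phi$ for $\phi\in\Mix$.
\end{definition}
Any number of the $C_j$ may be empty. The schemes have infinitely many instances, but each instance has a single premise.

\begin{lemma}\label{lem:sound}
If $\vdash\phi$, then $\phi$ is true in every model.
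\end{lemma}
\begin{proof}
Only the linear rules need an argument. If the premise is true in a model, then its inequality holds at every state, and hence in expectation under every lottery. Fix a state $s$. The modal formulas in the conclusion with nonempty coalitions, taken with their values at $s$ as thresholds, form a compatible set of demands met by $G_s$. By Lemma \ref{lem:nec}, there is an outcome $o(\sigma)$ under which the expectation of each $\phi_j$ is at least $\Val(s,[C_j]\phi_j)$, and that of each $\psi_l$ is at least $\Val(s,\langle B_l\rangle\psi_l)$. For $C_j=\emptyset$ this holds for every outcome. As the coefficients are nonnegative, the conclusion has value $1$ at $s$.
\end{proof}

\subsubsection{Construction of finite models}
An \emph{assignment} is a map $e$ from formulas to $[0,1]$ that respects the propositional connectives. Its values on variables and on formulas $[C]\phi$ are arbitrary. We write $e\models\Theta$ if $e$ is $1$ on $\Theta$. By Fact (2) of Appendix \ref{app}, for every finite $\Theta\subseteq\Mix$,
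\begin{equation}\label{eq:hay}
\text{if $e(\phi)=1$ for all $e\models\Theta$, then }\vdash\phi.
\end{equation}
The point of the next proposition is that \emph{finitely many} theorems suffice for every precision.

\begin{proposition}[Truth Lemma]\label{prop:truth}
For each finite set $\Phi$ of formulas, one can compute a finite set $\Theta(\Phi)\subseteq\Mix$ with the following property. For all $e\models\Theta(\Phi)$ and $\eps>0$, there are a finite model and a state $s$ such that $|\Val(s,\phi)-e(\phi)|\leq\eps$ for every $\phi\in\Phi$. If neither $[\emptyset]$ nor $[N]$ occurs in $\Phi$, the model can be chosen deterministic.
\end{proposition}
\begin{proof}
We use induction on the modal depth of $\Phi$. At depth $0$, take $\Theta(\Phi)=\emptyset$ and a model with one state. Otherwise, the members of $\Phi$ are propositional combinations of variables and of formulas $[C_1]\psi_1,\dots,[C_m]\psi_m$. As the connectives are continuous, it suffices to match $e$ on the variables and to approximate it on these $m$ formulas.

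The induction hypothesis applies to $\Psi=\{\psi_1,\dots,\psi_m\}$. Put
\[
T=\big\{(e'(\psi_1),\dots,e'(\psi_m))\mid e'\models\Theta(\Psi)\big\},\qquad P=\operatorname{conv}T.
\]
The set $T$ is nonempty by Lemma \ref{lem:sound}. By Fact (3) of Appendix \ref{app}, it is a computable finite union of rational polytopes. Hence $P$ is a computable rational polytope.

\emph{Definition of $\Theta(\Phi)$.} Let $I=\{1,\dots,m\}\times\{\alpha,\beta\}$. To each $d\in I$ we attach a coalition, an affine function on $\R^m$ and two formulas:
\[
\begin{array}{c|cccc}
d&C_d&f_d(x)&\chi_d&\mu_d\\\hline
(j,\alpha)&C_j&x_j&\psi_j&[C_j]\psi_j\\
(j,\beta)&N\setminus C_j&1-x_j&\neg\psi_j&\neg[C_j]\psi_j
\end{array}
\]
For $d$ of type $\alpha$ we have $\mu_d=[C_d]\chi_d$. For $d$ of type $\beta$, Monotonicity gives $\vdash\mu_d\leftrightarrow\langle C_d\rangle\chi_d$. Let $I_0=\{d\in I\mid C_d=\emptyset\}$. By \eqref{eq:ax}, we have $\vdash\mu_d\leftrightarrow[\emptyset]\chi_d$ for every $d\in I_0$. Call $J\subseteq I$ \emph{admissible} if $I_0\subseteq J$ and $J\setminus I_0$ is compatible; compatibility depends only on types and coalitions.

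For admissible $J$, consider
\[
Q_J=\{y\in\R^J\mid\text{there is $x\in P$ with $y_d\leq f_d(x)$ for all $d\in J$}\}.
\]
This is a rational polyhedron, so we can compute finitely many inequalities $\sum_{d\in J}a_dy_d\leq b$ with integer coefficients that define it. Since $Q_J$ is nonempty and downward closed, all the $a_d$ are nonnegative.

Take one of these inequalities. For every $e'\models\Theta(\Psi)$, the vector $(e'(\chi_d))_{d\in J}$ belongs to $Q_J$. Hence $\vdash\lin{\sum_da_d\chi_d\leq b}$ by \eqref{eq:hay}. As $J$ is admissible, one of the two linear rules applies, with the modality $[C_d]$ for the indices of type $\alpha$ and those in $I_0$, and with $\langle C_d\rangle$ for the others. The equivalences above and \eqref{eq:hay} then give
\begin{equation}\label{eq:theta}
\vdash\lin{\textstyle\sum_{d\in J}a_d\mu_d\leq b}.
\end{equation}
Let $\Theta(\Phi)$ consist of the formulas \eqref{eq:theta}, for all admissible $J$ and all the chosen inequalities.

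\emph{The game form.} Let $e\models\Theta(\Phi)$, and put $t_d=e(\mu_d)$. Then $(t_d)_{d\in J}\in Q_J$ for every admissible $J$. Taking $J=I_0$ shows that the compact convex set
\[
K=\{x\in P\mid f_d(x)\geq t_d\text{ for all }d\in I_0\}
\]
is nonempty. The other admissible sets show that every compatible set of the demands $d\in I\setminus I_0$, with thresholds $t_d$, is solvable in $K$. By Theorem \ref{thm:real}, there is a game form $G$ over $K$ such that, for all $j$,
\[
E_G(C_j,x_j)\geq e([C_j]\psi_j)-\eps,\qquad E_G^*(\co{C_j},1-x_j)\geq1-e([C_j]\psi_j)-\eps.
\]
When the coalition concerned is empty, the inequality holds by the definition of $K$. Since $E_G^*(\co{C_j},1-x_j)=1-E_G(C_j,x_j)$, we obtain $|E_G(C_j,x_j)-e([C_j]\psi_j)|\leq\eps$.

\emph{The model.} There is a finite set $T_0\subseteq T$ such that each outcome $o(a)$ of $G$ is a convex combination $\sum_{z\in T_0}\lambda_a(z)z$. For each $z\in T_0$, the induction hypothesis gives a finite model and a state $s_z$ with $|\Val(s_z,\psi_j)-z_j|\leq\eps$ for all $j$. Take the disjoint union of these models and add a state $s$ with $\Val(s,p)=e(p)$ for every variable $p$. Let $G_s$ have the strategies of $G$, and let the profile $a$ lead to $s_z$ with probability $\lambda_a(z)$.

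The values at the old states do not change. For each $a$, the expected value of $\psi_j$ is within $\eps$ of $o(a)_j$. Therefore $\Val(s,[C_j]\psi_j)$ is within $2\eps$ of $e([C_j]\psi_j)$. If $[\emptyset]$ and $[N]$ do not occur, we choose the earlier models deterministic and apply Lemma \ref{lem:det} to $G_s$, which raises the error to at most $3\eps$. As $\eps$ is arbitrary, the proof is complete.
\end{proof}

\subsubsection{Completeness result for $\Mix$}
\begin{theorem}[Completeness of $\Mix$]\label{thm:comp}
For every formula $\phi$, the following assertions are equivalent:
\begin{enumerate}
\item $\vdash\phi$.
\item $\phi$ is true in every model.
\item $\phi$ is true in every finite model.
\end{enumerate}
If neither $[\emptyset]$ nor $[N]$ occurs in $\phi$, they are also equivalent to the truth of $\phi$ in every finite deterministic model. The logic $\Mix$ is decidable.
\end{theorem}
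\begin{proof}
By Lemma \ref{lem:sound}, (1) implies (2), and (2) trivially implies (3). Assume (3), and let $e\models\Theta(\{\phi\})$. By Proposition \ref{prop:truth}, we have $e(\phi)\geq1-\eps$ for every $\eps>0$, so $e(\phi)=1$. Now \eqref{eq:hay} gives (1). The last sentence of Proposition \ref{prop:truth} yields the assertion on deterministic models in the same way.

We have shown that $\vdash\phi$ if and only if $e(\phi)=1$ for all $e\models\Theta(\{\phi\})$. The set $\Theta(\{\phi\})$ is computable, so this condition is decidable by Fact (3) of Appendix \ref{app}.
\end{proof}

\subsection{Comparison with pure strategies}
The \emph{pure effectivity function} of a game form is defined like $E_G$, with the maximum and the minimum taken over pure profiles. Using it in \eqref{eq:sem} gives the \emph{pure semantics}.

\begin{theorem}\label{thm:pure}
For finite $S$, the uniform limits of pure effectivity functions of stochastic game forms on $S$ are exactly the playable functions. A formula is true in every model under the pure semantics if and only if it is derivable without the Nash rule.
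\end{theorem}
\begin{proof}
Compute all values with pure profiles, and let ``compatible'' mean ``disjoint with at most one $\beta$-demand''. Lemma \ref{lem:nec} remains true by the first case of its proof.

Theorem \ref{thm:real} also remains true. To construct the game form, use the first stage of Proposition \ref{prop:exact}, and let $d_1,\dots,d_m$ be all the $\beta$-demands in $\T(a)$. If $m=0$, let $G_a$ have a constant outcome in $K$ satisfying the $\alpha$-demands of $\T(a)$. Otherwise choose $x_h\in K$ satisfying these demands and $d_h$. As in \cite{Pauly}, let each player name a residue modulo $m$, and let the sum $h$ select $x_h$. Every nonempty coalition can select any $h$ in reply to a pure profile of the others, so all the demands are met.

The proofs of Theorem \ref{thm:rep}, Lemma \ref{lem:sound}, Proposition \ref{prop:truth} and Theorem \ref{thm:comp} need the Nash property or the Nash rule only for compatible sets with several $\beta$-demands. With that case and the assertions on deterministic game forms deleted, they apply unchanged.
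\end{proof}

\section{Conclusions and future research}
For finite stochastic game forms, the passage from pure to independently mixed strategies adds one condition to the representation theorem and one rule scheme to the logic. Both express the existence of Nash equilibria. The following questions are not settled here.
\begin{enumerate}
\item Which finite sets of demands can be met exactly over a given polytope? The condition of Theorem \ref{thm:real} is necessary but, by Remark \ref{rem:limit}, not sufficient, and Proposition \ref{prop:exact} gives only a sufficient condition. An answer would bear on two-valued logics with sharp probability thresholds.
\item Theorem \ref{thm:comp} covers deterministic models only for formulas without $[\emptyset]$ and $[N]$. In such models $[\emptyset]$ commutes with conjunction, so the full language needs further principles.
\item The logic of \cite{Brice} has modalities for both independent and shared randomization. It is natural to ask which laws relate the two.
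\end{enumerate}

\appendix
\section{Infinite-valued {\L}ukasiewicz logic}\label{app}
The connectives are interpreted on $[0,1]$ by $\neg x=1-x$ and $x\to y=\min(1,1-x+y)$. The connectives $x\wedge y=\min(x,y)$ and $x\leftrightarrow y=1-|x-y|$ are definable. The logic is axiomatized by Modus Ponens, the axiom $1$ and the schemes
\begin{gather*}
\phi\to(\psi\to\phi),\qquad(\phi\to\psi)\to((\psi\to\chi)\to(\phi\to\chi)),\\
((\phi\to\psi)\to\psi)\to((\psi\to\phi)\to\phi),\qquad(\neg\phi\to\neg\psi)\to(\psi\to\phi).
\end{gather*}
We use three standard facts; see \cite{CDM,Hajek}. In Section \ref{sec:logic} they are applied with the formulas $[C]\phi$ treated as variables.
\begin{enumerate}
\item For integers $a_1,\dots,a_k,b$, one can compute a formula with the truth function $\max(0,\min(1,1+b-\sum_ja_jx_j))$. This is the basic case of McNaughton's theorem. Substituting $\phi_j$ for its variables gives $\lin{\sum_ja_j\phi_j\leq b}$.
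\item If $\Theta$ is finite, then $\phi$ is derivable from $\Theta$ and the axioms by Modus Ponens if and only if every $[0,1]$-valuation that is $1$ on $\Theta$ is $1$ on $\phi$. This is the theorem of Hay and W\'ojcicki.
\item The truth function of a formula is continuous and piecewise affine with integer coefficients, on a computable finite cover of the cube by rational polytopes. Consequently, for finite $\Theta$, the set of vectors $(e(\psi_1),\dots,e(\psi_m))$ with $e\models\Theta$ is a computable finite union of rational polytopes.
\end{enumerate}

\end{document}
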